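# ADAPTIVE MAP UPDATES IN CONSTANT TIME PER CHANGED VARIABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a graphical model is edited repeatedly, one would like to repair its maximum *a posteriori* (MAP) configuration at a cost that reflects how much of it has changed. Existing adaptive algorithms pay a logarithmic search cost for each changed variable. We remove this cost. Consider a model with $n$ nodes and $d$ values per variable, given with a tree decomposition of width $w$. If replacing the tables of $l$ factors changes $m$ entries of the maintained MAP configuration, our algorithm lists those entries in deterministic worst-case time $O(d^{3w}\,l(1+\log(n/l))+m)$. The coefficient of $m$ is an absolute constant, independent of $n$, $d$, $w$ and the degrees of the graph. For fixed $d$ and $w$, we prove that this bound is optimal for every $l$ and $m$. The lower bound holds for binary chains with $O(\log n)$-bit log-values and machine words, even with amortization and zero-error randomization. If factors are also inserted and deleted while the treewidth stays at most $w$, we obtain amortized time $d^{O(w)}\,l\log n+O(m)$.

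***Index Terms***— dynamic programming, MAP configuration, model updates, output-sensitive algorithms, cell-probe lower bounds

## 1. INTRODUCTION

Dynamic programming finds a MAP configuration of a bounded-treewidth model in linear time. Tasks such as computational mutagenesis, however, call for the solutions of a long series of nearly identical models. Consecutive solutions often agree almost everywhere, and the difficulty is to find the places where they differ.

Early work on adaptive inference supported logarithmic-time queries about variables named by the user [1]. Acar, Ihler, Mettu and Sümer [2] showed how to discover the changed MAP entries automatically. Their Theorem 2 handles $l$ modified factors and $m$ changed variables in expected time $O(\gamma(1+\log(n/\gamma)))$. Here $\gamma=\min(l+rm,n)$, $r$ is the maximum degree, and table sizes are treated as constants. The journal version [3] makes the table sizes explicit: given an elimination tree of width $w$, one modification takes expected time $O(d^{3w}\log n+d^{w}m\log(n/m))$, degree factors aside. Later work on dynamic treewidth [4, 5] maintains the decomposition and its dynamic programming tables as the graph changes. It does not address the cost of extracting the changes to an optimal solution.

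In this paper we show that, given a tree decomposition of width $w$, any $l$ factor tables can be replaced in deterministic worst-case time

$$O\!\left(d^{3w}\,l\left(1+\log\frac nl\right)+m\right)$$

(Theorem 2). The output term loses its logarithm, its dependence on the degree, and its dependence on the table size. The coefficient $d^{3w}$ of the other term does not increase. For fixed $d$ and $w$, with $O(\log n)$-bit log-values and words, neither term can be improved (Theorem 4). We also extend the $O(m)$ output term to structural changes that keep the treewidth bounded, with an amortized first term (Theorem 3).

The closest technique that we know is the index of Amarilli, Bourhis, Mengel and Niewerth [6], which enumerates query answers on a changing tree by jumping over stretches that produce no output. We borrow this idea of jumping. Applied directly, it would store one jump for each *pair* of boundary assignments of a cluster. That removes the logarithm, but it raises the cost per cluster from $d^{3w}$ to $d^{4w}$. Our main technical result is an index that supports all these jumps in constant time and is built in time almost *linear* in the number of boundary assignments. Our lower bound adapts the method of Pătraşcu and Demaine [7] to batches, using a chain that checks many prefix sums at once.

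## 2. BACKGROUND

A factor graph with $n$ nodes, counting both variables and factors, represents a function $g(X)=\prod_j f_j$. Every variable takes $d\ge2$ values. We work with the *log-values* $\theta_j=\log f_j\in\mathbb R\cup\{-\infty\}$, so a MAP configuration maximizes $\sum_j\theta_j$. Our algorithms run on a word RAM in which log-values are added and compared in unit time. Logarithms are binary, and a tree node counts as its own ancestor and descendant.

A *tree decomposition* is a tree whose nodes carry sets of variables, called *bags*. The bags containing any one variable form a nonempty connected subtree, and every factor is assigned to a bag that contains its scope. The *width* is the largest bag size minus one. Except in Sec. 3.3.2, the input includes a decomposition with $O(n)$ nodes and width at most $w$, where $w\ge1$.

We write $q=d^w$. Let $M(q)$ be the time to compute the $(\max,+)$ product of two $q\times q$ matrices, together with a maximizing index for each entry. The naive algorithm gives $M(q)=O(q^3)$.

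The task is to maintain a MAP configuration $x^*$. After each batch of modifications, we must list the variables whose values changed, with their new values. The length of this list is $m$. If, as assumed in [2], every MAP configuration of the new model differs from the previous result in at most $m'$ places, then $m\le m'$. When there are ties, we do not promise to return the MAP configuration nearest to the previous one.

## 3. UPDATING MAP CONFIGURATIONS IN OUTPUT-LINEAR TIME

We arrange the computation in a balanced cluster tree, as in [2]. We then equip each cluster with an index that compares its optimal solutions under two different boundary assignments. An update rebuilds the clusters above the modified factors and uses the index everywhere else.

### 3.1. Cluster Trees and MAP Configurations

For us, a *cluster tree* is a rooted tree decomposition whose nodes, the *clusters*, have at most two children. For a cluster $v$ with bag $B_v$, we use the following notation.

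- The *boundary* $X_v$ is the intersection of $B_v$ with the parent's bag. It is empty at the root.
- The variables *eliminated* at $v$ are $Y_v=B_v\setminus X_v$. Each variable is eliminated at exactly one cluster.
- The *interior* $I_v$ consists of the variables eliminated at descendants of $v$.
- $\psi_v$ is the sum of the $\theta_j$ assigned to $v$.

For an assignment $\alpha$ to $X_v$, the *cluster function* is

$$\varphi_v(\alpha)=\max_{y}\Big[\psi_v(\alpha,y)+\sum_{c\text{ child of }v}\varphi_c\big((\alpha,y)|_{X_c}\big)\Big],\tag{1}$$

where $y$ ranges over assignments to $Y_v$. We store one maximizer $y_v(\alpha)$ for every $\alpha$. Following the stored maximizers downward from $v$ gives an assignment $\sigma_v(\alpha)$ to $I_v$. By the usual induction, it maximizes the sum of the $\theta_j$ in the subtree of $v$, given $\alpha$.

We always maintain the particular MAP configuration $x^*=\sigma_{\rm root}$. It satisfies

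$$x^*|_{I_v}=\sigma_v\big(x^*|_{X_v}\big)\qquad\text{for every cluster }v.\tag{2}$$

Balancing a decomposition at the price of roughly tripling its width is classical [8]. We need the following form, which we obtain from heavy paths [9].

**Theorem 1.** *From a tree decomposition of width $w$ with $O(n)$ nodes, one can deterministically construct, in time $O(w^{O(1)}n)$, a cluster tree with $O(n)$ clusters and with the factors at its leaves, such that:*

*(a) every boundary has at most $2w$ variables, and every bag has at most $3w$;*

*(b) $\varphi_v$ and $y_v$ can be computed from the children's cluster functions in time $O(M(q)+wq^2)$;*

*(c) for $1\le l\le n$, any $l$ leaves have $O(l(1+\log(n/l)))$ ancestors in total.*

*Proof.* Contract the edges of the given decomposition that join equal bags. Adjacent bags then share at most $w$ variables. At each node, add a dummy factor with log-value zero whose scope is the whole bag. Let $N=O(n)$ be the resulting number of factors. The *size* of a subtree or cluster is its number of factors.

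Root the decomposition. At each internal node, call one child with a largest subtree *heavy* and the others *light*. We organize the factors into nested lists of two kinds.

- A subtree rooted at the top of a heavy path $c_1,\dots,c_k$ has a *path list*. Its $i$th item consists of the factors at $c_i$ and in the subtrees of the light children of $c_i$.
- That item has a *node list*. Its items are the individual factors at $c_i$ and the subtrees of the light children of $c_i$.

Given a segment of a list with at least two items, choose a median item, so that the parts before and after it each have at most half the segment's size. Separate these three parts by at most two binary splits, and call this a *round*. Recurse on the nonempty parts, opening a single item into its own list. This produces a binary tree whose leaves are the factors.

Let $\partial v$ be the set of variables occurring both in a factor below $v$ and in a factor not below $v$. Give each leaf its scope as a bag. Give a node with children $L,R$ the bag $\partial L\cup\partial R$. The bags containing a variable then form the minimal subtree connecting the leaves in which it occurs. Hence we have a cluster tree, and $X_v=\partial v$.

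*Parts (a) and (b).* The boundary of a segment of the node list of $c$ lies in the original bag of $c$. A cluster that splits such a segment therefore has a bag of at most $w+1\le2w$ variables, as does a leaf. For these clusters, (1) takes time $O(wq^2)$.

For a path list, let $\Sigma_i$ be the intersection of the bags of $c_i$ and its parent, empty at the root, and let $\Sigma_{k+1}=\emptyset$. Because of the dummy factors, the segment $c_i,\dots,c_j$ has boundary exactly $\Sigma_i\cup\Sigma_{j+1}$. Splitting it just before $c_t$ gives the bag $\Sigma_i\cup\Sigma_t\cup\Sigma_{j+1}$. This proves (a).

For such a split, (1) is a $(\max,+)$ product whose row, middle and column indices are the assignments to $\Sigma_i$, $\Sigma_t$ and $\Sigma_{j+1}$. Inconsistent pairs of assignments receive the entry $-\infty$. A maximizing middle index gives $y_v(\alpha)$, and any choice will do if the maximum is $-\infty$. This proves (b).

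*Part (c).* We claim that nine downward steps at least halve the size. One step finishes any round in progress, and eight more cover four complete rounds. Each round either halves the size or reaches a single item, and in the latter case it descends in the nesting of lists. The two kinds of list alternate. Four such descents therefore either reach a leaf or enter two nested light subtrees, of which the inner has at most half the size of the outer. The claim follows.

Thus the clusters with size in $(s,2s]$ form at most $N/s$ subtrees, each of depth at most eight. Summing over $s,2s,4s,\dots$, there are $O(N/s)$ clusters of size greater than $s$. A leaf also has only $O(1+\log s)$ ancestors of size at most $s$. Taking $s=N/l$ proves (c).

Finally, a median is found by binary search in the prefix sums of its list, in time logarithmic in the cluster's size. By the bound $O(N/s)$, these times sum to $O(N)$. The bags are computed from the sets $\Sigma_i$ and the original bags in time $w^{O(1)}$ per cluster. □

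### 3.2. Comparing Configurations Within a Cluster

We next show how to list the differences between $\sigma_v(\alpha)$ and $\sigma_v(\alpha')$. Optimality plays no role here, so we state the problem abstractly.

Fix $D\ge2$. A *state tree* is an ordered full binary tree whose leaves are distinct variables. Each node $u$ has a nonempty set $S_u$ of at most $D$ *states*. A state of a leaf is a value of its variable. A state of a node with children $L,R$ is a pair $a=(a_L,a_R)\in S_L\times S_R$. States are represented by their indices in these sets.

A state $a\in S_u$ determines a state $a|t$ at every descendant $t$. In particular, it spells a word on the leaves of $u$, and distinct states spell distinct words. We number the leaves of $u$ from left to right, starting at 1. Positions taken from $R$ are implicitly shifted by the number of leaves of $L$.

For distinct words $a,b$ of equal length, let $\operatorname{first}(a,b)$ and $\operatorname{last}(a,b)$ be the first and last positions at which they differ. Put

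$$J(a,b)=[\operatorname{first}(a,b),\operatorname{last}(a,b)].$$

In a lexicographically sorted list, $\operatorname{first}(a,b)$ is the minimum of $\operatorname{first}$ over the consecutive pairs between $a$ and $b$. The mirror statement holds for $\operatorname{last}$. Hence the intervals defined by $D$ words have at most $2(D-1)$ distinct endpoints.

A single word can have as many as $D-1$ disjoint intervals. The next lemma shows that an average word has very few.

**Lemma 1.** *Let $S$ be a set of at most $D$ words of equal length. For $a\in S$, let $\nu(a)$ be the largest number of pairwise disjoint intervals among the $J(a,b)$ with $b\in S\setminus\{a\}$. Then*

$$\sum_{a\in S}\nu(a)\le D\log D\,(\log D+3).$$

*Proof.* Assume $|S|\ge2$. Partition the positions into consecutive blocks, each containing exactly one of the distinct endpoints. Build a balanced binary tree over the blocks, with at most $\log D+3$ levels. Each of its nodes represents a range of positions.

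Assign each interval to the lowest range containing it. Two intervals assigned to the same range intersect. At an internal node, both cross the border between its children. At a leaf, both consist of the block's only endpoint.

Call a range $Q$ *active for $a$* if some $b\in S\setminus\{a\}$ agrees with $a$ outside $Q$. The range assigned to $J(a,b)$ is active for $a$. So $\nu(a)$ is at most the number of ranges active for $a$.

We count active ranges by the entropy argument behind Han's inequality [10]. Let $Q_1,\dots,Q_s$ be the disjoint ranges on one level, and let $a$ be uniform in $S$. Given its letters outside $Q_i$, the word $a$ is uniform over their completions in $S$. There are at least two completions exactly when $Q_i$ is active. Writing $\mathbf H$ for entropy,

$$\sum_i\Pr[Q_i\text{ active}]\le\sum_i\mathbf H\big(a_{Q_i}\mid a_{\overline{Q_i}}\big)\le\sum_i\mathbf H\big(a_{Q_i}\mid a_{Q_1},\dots,a_{Q_{i-1}}\big)\le\log D.$$

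Multiply by $|S|$ and sum over the levels. □

**Lemma 2 (Difference index).** *Fix $\varepsilon>0$. Each node $u$ of a state tree can be given a record with the following properties.*

*(a) The record is built deterministically from $S_u$ and the children's records, in $O(D^{1+\varepsilon})$ time and space. Building it alters no existing record, and it points only into the records of descendants of $u$.*

*(b) Given $a,b\in S_u$ that differ on $\mu$ leaves, those leaves and their values in $b$ can be listed in time $O(1+\mu)$.*

*The constants depend only on $\varepsilon$. The tree need not be balanced.*

*Proof.* Let $\kappa=\lceil2/\varepsilon\rceil$, and let $\beta$ be the least power of two with $\beta^\kappa\ge4D$. Then $\beta=O(D^{\varepsilon/2})$. All tries below have degree $\beta$ and depth at most $\kappa$, so a lookup takes constant time.

The record stores $S_u$, the number of leaves of $u$, pointers to the children, and five further parts. We describe these for an internal node with children $L,R$, and treat leaves afterward.

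*(i) Endpoints.* Sort $S_u$ lexicographically, using the ranks of $a_L$ and $a_R$ stored at the children. Compute $\operatorname{first}(a,b)$ for consecutive states. It equals $\operatorname{first}(a_L,b_L)$ if $a_L\ne b_L$, and $\operatorname{first}(a_R,b_R)$ otherwise. As with suffix arrays [11], a range-minimum table [12] then gives $\operatorname{first}(a,b)$ for any pair in constant time. Do the same for the reversed words and $\operatorname{last}$.

Store the set $P_u=\{p_1<\dots<p_s\}$ of all endpoints, with pointers to these leaves. Let the queries also return indices into $P_u$. We have $s\le2(D-1)$, and the formulas for $\operatorname{first}$ and $\operatorname{last}$ show that $P_u\subseteq P_L\cup P_R$. This part takes time $O(D\log D)$.

*(ii) Forks and slots.* Define the *forks* of $u$ by

$$F_u=\{\operatorname{lca}(p,p'):p,p'\in P_u\},$$

where $\operatorname{lca}$ is the lowest common ancestor and $p=p'$ is allowed. Put $t_i=\operatorname{lca}(p_i,p_{i+1})$. For $i<j$, the node $\operatorname{lca}(p_i,p_j)$ is the one with the most leaves among $t_i,\dots,t_{j-1}$. Hence $|F_u|<4D$, and a range-maximum table answers these queries in constant time.

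Since $P_u\subseteq P_L\cup P_R$, each $t_i$ is either $u$ or is found by binary search and one query at a child. For the same reason,

$$F_u\subseteq F_L\cup F_R\cup\{u\}.\tag{3}$$

Give $u$ a permanent number $\operatorname{slot}(u)\in\{0,\dots,4D-1\}$ that differs from the slots of all nodes in $F_u\setminus\{u\}$. This part also takes time $O(D\log D)$.

*(iii) Stabbing sets.* For every $a\in S_u$, we store a sorted set $H_u(a)$ of leaves that meets every interval $J(a,b)$ with $b\in S_u\setminus\{a\}$. We choose it as a subset of

$$C=H_L(a_L)\cup H_R(a_R).$$

The set $C$ meets all these intervals. Indeed, $J(a,b)$ contains $J(a_L,b_L)$ if $a_L\ne b_L$, and equals $J(a_R,b_R)$ otherwise. We access $C$ only by binary search in the children's lists, and never copy it.

Set $h_0=0$. At step $i$, consider the intervals $J(a,b)$ that start after $h_{i-1}$, and stop if there are none. Otherwise, let $J_i$ be one with the smallest right endpoint $e_i$. Let $h_i$ be the largest element of $C$ that is at most $e_i$. Finally, put $H_u(a)=\{h_1,h_2,\dots\}$.

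Since $C$ meets $J_i$, the point $h_i$ exists and lies in $J_i$, so $h_i>h_{i-1}$. An interval that starts in $(h_{i-1},h_i]$ ends at or after $e_i$, and thus contains $h_i$. Therefore $H_u(a)$ meets every interval.

The maximality of $h_i$ gives $h_{i+1}>e_i$, and $J_{i+2}$ starts after $h_{i+1}$. So $J_1,J_3,J_5,\dots$ are disjoint, and $|H_u(a)|\le2\nu(a)$. By Lemma 1,

$$\sum_{a\in S_u}\big(1+|H_u(a)|\big)=O(D\log^2D).\tag{4}$$

Each step takes time $O(\log^2D)$, as follows. The states that agree with $a$ on the first $h_{i-1}$ positions form a range in lexicographic order, found by binary search using (i). We need a state $b\ne a$ in this range that shares the longest suffix with $a$. One of the two neighbors of $a$ within the range, in the order of reversed words, is such a state.

To find these neighbors, precompute for each dyadic range of lexicographic ranks the list of its states, sorted by reversed word. This is done once for $u$. Any range splits into $O(\log D)$ dyadic ranges, and one binary search in each finds the neighbors. By (4), this part takes time $O(D\log^4D)$ in total.

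*(iv) Successor tables.* For each $a$, consider the function that maps $i$ to the first element of $H_u(a)$ at or after $p_i$. Its value is null if there is no such element or if $i>s$. This is a step function with at most $|H_u(a)|$ breakpoints, which we locate by binary search in $P_u$.

Store the function in a trie, collapsing every subtree on which it is constant. Each internal trie node spans a breakpoint, so there are at most $\kappa|H_u(a)|$ internal nodes. By (4), all these tries take time $O((\kappa\beta+\log D)D\log^2D)$ to build.

*(v) Path arrays.* With each $h\in H_u(a)$, we store an array $Z_u(a,h)$ of length $4D$ such that

$$Z_u(a,h)[\operatorname{slot}(t)]=a|t\qquad\text{for every ancestor }t\in F_u\text{ of }h.\tag{5}$$

Suppose that $h$ lies under $L$, the other case being symmetric. Then $h\in H_L(a_L)$ by (iii). Define $Z_u(a,h)$ to be $Z_L(a_L,h)$ with the entry at $\operatorname{slot}(u)$ replaced by $a$.

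This gives (5) for $t=u$. Any other $t$ in (5) belongs to $F_L$ by (3). Its entry in $Z_L(a_L,h)$ is therefore $a_L|t=a|t$. That entry is not overwritten, because $\operatorname{slot}(u)\ne\operatorname{slot}(t)$.

We represent the arrays as tries and make the replacement by path copying [13]. This takes $O(\kappa\beta)$ time and space and leaves the child's array intact. By (4), the total is $O(\kappa\beta D\log^2D)$.

*Leaves.* A leaf $u$ receives slot 0, and its states are sorted by value. If it has one state, then $P_u$, $F_u$ and $H_u(a)$ are empty. Otherwise they all equal $\{u\}$, and $Z_u(a,u)$ holds $a$ in slot 0.

Every cost above is $O(D^{1+\varepsilon})$, which proves (a).

*Queries.* If $a=b$, report nothing. Otherwise, use (i) and (ii) to find

$$t=\operatorname{lca}\big(\operatorname{first}(a,b),\operatorname{last}(a,b)\big)\in F_u.$$

Use (iv) to find the first $h\in H_u(a)$ at or after $\operatorname{first}(a,b)$. Since $H_u(a)$ meets $J(a,b)$, this leaf lies in $J(a,b)$, and hence below $t$. Read $a|t$ from (5), and obtain $b|t$ in the same way. All of this takes constant time.

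The two words agree outside $t$. If $t$ is a leaf, report it with the value $b|t$. Otherwise they differ under both children of $t$, and we recurse on both children, using their own records. The recursion is a full binary tree with $\mu$ leaves, so it makes $2\mu-1$ calls. This proves (b). □

### 3.3. Updating MAP Configurations Under Changes

Consider a cluster tree whose bags have at most $k\ge1$ variables and whose boundaries have at most $D$ assignments. For each cluster $v$ with nonempty interior, we keep a state-tree node $\rho(v)$ whose leaves are $I_v$. We also keep a table that sends each boundary assignment $\alpha$ to the state of $\rho(v)$ spelling $\sigma_v(\alpha)$.

To construct these, take the nodes $\rho(c)$ of the children with nonempty interiors, and one new leaf for each variable of $Y_v$. For every $\alpha$, the maximizer $y_v(\alpha)$ and the children's tables specify a state of each of these pieces. Join the pieces one at a time. At each new node, keep only the states that arise from some $\alpha$, removing duplicates by sorting. There are $O(k)$ new nodes with at most $D$ states each. By Lemma 2, the construction takes $O(kD^{1+\varepsilon})$ time and space.

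**Lemma 3.** *Suppose a cluster tree is replaced by another on the same variables, with the same bounds $k$ and $D$. Suppose the new tree consists of a given nonempty ancestor-closed set $U$ of clusters, together with subtrees of the old tree whose bags, boundaries and factors are unchanged. Then all stored data can be updated, and the $m$ changes to $x^*$ listed, in time*

$$O\big(|U|\,kD^{1+\varepsilon}+m\big)$$

*plus the time to evaluate (1) at the clusters of $U$. The constants depend only on $\varepsilon$.*

*Proof.* In an upward pass over $U$, compute the cluster functions, maximizers and index records. The data of a retained cluster depends only on its own subtree, so we keep it. In particular, its map $\sigma_v$ does not change. The storage of discarded clusters can be reused, since no retained record points into it.

In a downward pass over $U$, compute the new values of the variables eliminated in $U$. Keep them in a scratch array, and report those that differ from $x^*$. This takes time $O(k|U|)$.

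Every other variable lies in the interior of exactly one maximal retained cluster $v$. There are at most $2|U|$ such clusters, and their boundary variables are all eliminated in $U$. For each of them we therefore know the old boundary assignment $\alpha$ and the new one $\alpha'$. By (2), the old and new configurations on $I_v$ are $\sigma_v(\alpha)$ and $\sigma_v(\alpha')$. If $I_v\ne\emptyset$, look up the two states and apply Lemma 2(b).

These interiors are disjoint, so the lookups and queries take time $O(k|U|+m)$ in total. Finally, write the reported values into $x^*$. □

#### 3.3.1. Modifications to Factors

When only factor tables change, the cluster tree keeps its shape. The clusters to rebuild are the ancestors of the modified leaves. This gives our main result.

**Theorem 2.** *Consider a factor graph with $n$ nodes, $d$ values per variable and arbitrary degrees, given with a tree decomposition of width $w\ge1$ that has $O(n)$ nodes. Put $K=d^{3w}$. After $O(Kn)$ preprocessing, the tables of any $l\ge1$ factors can be replaced, and the $m$ resulting changes to the maintained MAP configuration listed, in deterministic worst-case time*

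$$O\!\left(K\,l\left(1+\log\frac nl\right)+m\right).$$

*The implied constants are absolute.*

*More generally, for any fixed $\varepsilon>0$, the same bounds hold with $K=M(d^w)+d^{(2+\varepsilon)w}$ and with constants depending only on $\varepsilon$. The structure then occupies $O(d^{(2+\varepsilon)w}n)$ words, apart from the workspace for one matrix product.*

*Proof.* Use the cluster tree of Theorem 1, so that $k=3w$ and $D=q^2$. Build the index with parameter $\varepsilon/4$. Since $w\le\log q$, its time and space per cluster are

$$O\big(wq^{2+\varepsilon/2}\big)=O\big(q^{2+\varepsilon}\big).$$

With Theorem 1(b), each cluster therefore costs $O(M(q)+q^{2+\varepsilon})$. Building all clusters and making one downward pass gives the preprocessing and space bounds.

For an update, let $U$ be the set of ancestors of the modified leaves. Find it by walking up from each leaf until a marked cluster is met. Theorem 1(c) gives $|U|=O(l(1+\log(n/l)))$, and Lemma 3 gives the update time. For the first statement, take $\varepsilon=1$ and the naive product. □

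As an example, consider a comb: a path of $s$ variables, each attached to a chain of $\Theta(n/s)$ further variables. Suppose that one modification changes the path and only the first variable of each chain. In the cluster tree, these first variables lie $\Theta(\log(n/s))$ levels deep within their chains. Any level-by-level descent thus visits $\Omega(s\log(n/s))$ clusters. For fixed $d$, our update takes time $O(\log n+s)$.

Since the index costs only $q^{2+\varepsilon}$ per cluster, the recent subcubic algorithms for $(\min,+)$ products [14, 15] carry over to the whole update. We use the following result of Saha and Ye [15, Theorem 1.3]: the product of two $q\times q$ matrices with polynomially bounded integer entries can be computed deterministically in time $\tilde O(q^{2.9963432})$.

**Corollary 1.** *Suppose that all log-values are integers of absolute value $d^{O(w)}$, and that each variable occurs in $d^{O(w)}$ factors and bags. Then the time bounds of Theorem 2 hold with $K=d^{2.997w}$.*

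*Proof.* Changing the boundary assignment of a cluster, with the interior held fixed, affects $q^{O(1)}$ factors. The largest and smallest values of $\varphi_v$ therefore differ by $q^{O(1)}$. Before each product, subtract from each matrix its least finite entry, and replace $-\infty$ by a sufficiently negative integer of magnitude $q^{O(1)}$. To obtain maximizing indices, multiply both matrices by $q$ and add the middle index, taken in $\{0,\dots,q-1\}$, to the entries of the first. Now negate the entries and apply [15]. □

#### 3.3.2. Modifications to Structure

Lemma 3 does not require the old and new trees to have the same shape, so it can be combined with a dynamic tree decomposition. The *primal graph* of a model joins two variables whenever they share a factor.

We use the following result of Korhonen [5, Theorem 1.1 and Sec. 10]. Start with an edgeless graph on $n$ vertices, and insert and delete edges so that the treewidth stays at most $w$. Then one can maintain a rooted binary tree decomposition of width at most $9w+8$ and depth $2^{O(w)}\log n$. Initialization takes amortized time $2^{O(w)}n$, and each update takes amortized time $2^{O(w)}\log n$. The updates are *prefix-rebuilding*, a notion from [4]: within this time bound, each explicitly replaces an ancestor-closed set of nodes by another and reattaches the remaining subtrees unchanged.

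**Theorem 3.** *Start with $n$ variables and no factors. Allow factors to be inserted, deleted or replaced, with at most one factor for each nonempty scope. Suppose that the primal graph has treewidth at most a given $w\ge1$ after every operation. After initialization in amortized time $d^{O(w)}n$, a batch of $l$ operations that changes $m$ entries of the maintained MAP configuration takes amortized time*

$$d^{O(w)}\,l\log n+O(m).$$

*No decomposition has to be supplied, and the coefficient of $m$ is an absolute constant.*

*Proof.* Use Korhonen's decomposition of the primal graph as the cluster tree. Store, for each variable, the cluster that eliminates it.

The scope of a factor is a clique, so some bag contains it. The clusters eliminating its variables are all ancestors of that bag, and by connectivity the lowest of them contains the whole scope. Assign the factor to this lowest cluster. Each cluster then holds at most $2^{9w+9}$ factors.

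Keep the number of factors supporting each primal edge in a balanced search tree. To insert a factor, first insert its missing edges. To delete one, remove it and then delete the edges left unsupported. Each operation causes $O(w^2)$ edge updates, and every intermediate graph has treewidth at most $w$.

During the batch, we mark clusters as follows.

- After an edge update, mark the new prefix and the children of its nodes. Every other cluster keeps its subtree, bag and boundary. A factor with a variable eliminated at one of those other clusters keeps its place. The remaining factors were held by the old prefix and the children of its nodes. Reassign them after one traversal of the clusters just marked, which computes their depths and eliminated variables. This costs $2^{O(w)}$ per node of the two prefixes.
- When a factor is inserted, removed or replaced, find its cluster by comparing the depths of the clusters that eliminate its variables. Mark this cluster and its ancestors. This costs $2^{O(w)}\log n$.

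At the end of the batch, the surviving marked clusters form an ancestor-closed set $U$ of amortized size $2^{O(w)}l\log n$. Every unmarked subtree is as it was before the batch. Apply Lemma 3 once, with $k=9w+9$, $D=d^k$ and $\varepsilon=1$. Each marked cluster costs $d^{O(w)}$, and only the net changes to $x^*$ are listed. □

## 4. A MATCHING LOWER BOUND

We use the cell-probe model. Memory consists of $b$-bit cells with $b$-bit addresses, where $b=O(\log n)$. Only memory persists between batches, and only reads and writes of cells are charged. Preprocessing is free.

**Theorem 4.** *Consider any deterministic or zero-error randomized structure that reports MAP changes for binary chains with at most $n$ nodes and $O(\log n)$-bit integer log-values. For large $n$ and every $1\le l\le n$, there is a sequence of batches, each replacing at most $l$ factor tables, on which the structure makes*

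$$\Omega\big(l(1+\log(n/l))\big)$$

*expected probes per batch on average. Throughout this sequence, the MAP configuration is unique and never changes.*

The bit-reversal schedule and the encoding with a separating set used below come from Pătraşcu and Demaine [7]. What we add is the chain that verifies a whole batch of sums, and the analysis for batches.

*Proof.* We may assume $l\le n/C$ for a large constant $C$. For larger $l$, batches of size $\lfloor n/C\rfloor$ already give the required $\Omega(n)$. Let $k$ be the largest power of two at most $l$, and let $N$ be the largest power of two with $3N+1\le n$. Put $R=N/k=\Theta(n/l)$. We may assume $R\ge32$.

*The chain.* Take binary variables $x_1,\dots,x_N$ and constants $x_0=x_{N+1}=0$. A MAP configuration minimizes the energy

$$\sum_{i=1}^N2z_ix_i+\sum_{i=0}^Ng_i(x_i,x_{i+1}),$$

with weights $z_i\in\{0,\dots,N-1\}$. Each *gate* $g_i$ vanishes when its arguments are equal. A *closed* gate has the value $2N^2+1$ otherwise. A gate that is *open with claim* $s_i\in\{0,\dots,N^2\}$ has

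$$g_i(0,1)=2s_i+1,\qquad g_i(1,0)=-2s_i.$$

The *error* of an open gate is $e_i=z_1+\dots+z_i-s_i$. Its claim is *true* if $e_i=0$.

The energy is a sum over the maximal runs of ones. A run $x_{i+1},\dots,x_j$ contributes a positive amount if gate $i$ or gate $j$ is closed. If both are open, it contributes $1+2(e_j-e_i)$. This has two consequences.

1. If all open gates have true claims, the all-zero configuration is the unique MAP.
2. If the all-zero configuration is a MAP, the errors of the open gates are nondecreasing along the chain. If, in addition, gates $0$ and $N$ are open with true claims, then all claims are true.

*The updates.* Initially all weights are zero and all gates are closed. For $t=0,\dots,R-1$, let $\operatorname{rev}(t)$ be the reversal of the $(\log R)$-bit representation of $t$, and put

$$\Pi_t=\{jR+\operatorname{rev}(t)+1:0\le j<k\}.$$

Phase $t$ first gives the positions in $\Pi_t$ independent uniform weights. It then opens the gates in $\Pi_t\cup\{0,N\}$ with true claims, and finally closes them. We divide the phase, in a fixed way, into at most seven batches of size at most $k$. By fact 1, the MAP configuration is always zero.

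Let $T$ be the expected total number of probes. It suffices to show $T=\Omega(N\log R)$, since there are at most $7R$ batches. We may therefore assume $T\le\frac18N\log N$.

*An encoding.* Let $h\le R/2$ be a power of two. Take an aligned block of $2h$ phases, with first half $A$ and second half $B$. For some offset $c$, the positions used in $A$ and in $B$ are respectively

$$c+iR/h\qquad\text{and}\qquad c+iR/h+R/(2h),\qquad0\le i<kh.$$

Thus they alternate along the chain.

Fix the structure's random bits for each batch, and fix all weights chosen outside $A$. Let $\zeta$ be the vector of the $kh$ weights chosen in $A$. Let $W$ be the set of cells written during $A$, and let $Q$ be the set of cells probed during $B$. Also fix a public sequence of independent uniformly random sets of addresses. We encode $\zeta$ by three items:

- the sum of its entries;
- the addresses in $W\cap Q$, with their contents at the end of $A$;
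- the index $\iota$ of the first public set that contains $W\setminus Q$ and is disjoint from $Q\setminus W$.

We claim that this message determines $\zeta$. Suppose that $\zeta'$, with sets $W'$ and $Q'$, gives the same message. Run the structure through $A$ with $\zeta'$, and then give it the batches of $B$ generated by $\zeta$.

At the start of $B$, every cell of $Q$ has the same contents as in the execution for $\zeta$. For cells in $W\cap Q=W'\cap Q'$, the message guarantees this. A cell in $Q\setminus W$ lies outside the chosen public set, so it is not in $W'\setminus Q'$. It is not in $W'\cap Q'$ either. Such a cell is therefore written during $A$ in neither execution.

The two executions of $B$ consequently coincide, and no change is reported. The maintained configuration was zero at the end of $A$, so zero remains a MAP throughout $B$ in the mixed execution. The claims at gates $0$ and $N$ are true there, because $\zeta$ and $\zeta'$ have equal sums. By fact 2, all claims made in $B$ are true for $\zeta'$ as well as for $\zeta$. Since the positions alternate, $\zeta$ and $\zeta'$ have the same prefix sums in chain order. Hence $\zeta=\zeta'$.

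*Counting bits.* The message has a prefix-free encoding of length at most

$$2\log N+2+(2b+1)|W\cap Q|+2\log\iota.$$

For given $W$ and $Q$, the index $\iota$ is geometric with mean $2^{|W\triangle Q|}$. Hence the expectation of $\log\iota$ is at most $|W|+|Q|$. The entropy of $\zeta$ is $kh\log N$. Averaging over everything that was fixed gives

$$kh\log N\le2\log N+2+(2b+1)\,\mathbb E|W\cap Q|+2\,\mathbb E\big(|W|+|Q|\big).$$

Sum this over the $R/(2h)$ aligned blocks, and let $T_h$ be the sum of the terms $\mathbb E|W\cap Q|$. The blocks are disjoint in time, so

$$\tfrac12N\log N\le\frac Rh(\log N+1)+(2b+1)T_h+2T.$$

For $h\ge16$, the first term on the right is at most $\frac18N\log N$. The last term is at most $\frac14N\log N$. Since $b=O(\log n)$, we obtain $T_h=\Omega(N)$.

Finally, charge each cell of $W\cap Q$ to its first probe in $B$. The preceding probe of that cell lies in $A$. The phases of these two probes determine the block, as the smallest aligned block containing both. No probe is therefore charged twice, even across different values of $h$. Summing over $h=16,32,\dots,R/2$ gives

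$$T\ge\sum_hT_h=\Omega(N\log R).$$

Some fixed choice of the weights has at least this expected cost. □

The term $m$ is also necessary. In a chain of $m$ variables with a strong preference for equal neighbors, reversing one unary factor changes every variable, and writing the list takes $\Omega(m)$ time. Thus, for fixed $d$ and $w$ and with $O(\log n)$-bit log-values and words, the time needed for batches with at most $l$ replaced tables and at most $m$ changed variables is

$$\Theta\big(l(1+\log(n/l))+m\big)\qquad(1\le l\le n,\ \ 0\le m\le n).$$

## 5. APPLICATIONS TO COMPUTATIONAL BIOLOGY

We close with the consequences for the two applications studied in [2]. They are asymptotic, and we have not implemented the index.

### 5.1. Sequence Analysis

An HMM for CpG islands has width one and a fixed number of states. Substituting $l$ nucleotides replaces $l$ factors, so Theorem 2 updates the segmentation in worst-case time $O(l(1+\log(n/l))+m)$. On a chain with unique optima, the changes form intervals next to the modified factors, and a plain descent is already efficient. The index matters more in branching models, such as the comb above. Theorem 4 uses general factor values, so it does not rule out faster updates when only substitutions from a fixed alphabet are allowed.

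### 5.2. Protein Structure Analysis

In sidechain packing, the number $d$ of rotamers can be large, and a residue may interact with many others. Given a decomposition of width $w$, Theorem 2 confines all dependence on $d$ and $w$ to the term for the modified energy tables. Each residue that takes a new rotamer then costs constant additional time. Theorem 3 gives the same output cost when contacts appear and disappear, provided that the contact graph keeps treewidth at most $w$.
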